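# A Square Law for Near-to-Minimality in Privacy-Preserving Data Publishing with Large Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymization algorithm that minimizes information loss discloses that every cheaper table was unsafe. A natural defense is to accept the loss of a stronger requirement, $l$-diversity, in order to keep the adversary's confidence at most $1/m$. Wong, Fu, Wang and Pei showed by example that this can fail. We determine exactly how large $l$ must be in the worst case, for tables with large equivalence classes and a random-worlds adversary who knows the algorithm.

For every integer $m\ge2$, the defense can be made to work if and only if $l>m^2$. When $l\le m^2$, every mechanism fails on some table with two binary attributes. When $\delta=1-m^2/l>0$, we give a randomized mechanism for any loss function and any $N$ candidate tables whose classes have size at least $Cm^2\delta^{-2}\ln(N/\delta)$. On every table that has an $l$-diverse candidate, every output is truthful, is $m$-confidential, and loses no more than the best $l$-diverse candidate. The class size is optimal up to the absolute constant $C$. A variant handles exponentially many candidates, as in Mondrian. We also show that the defense can fail for every $l$ under unrestricted local recoding with visible classes, and for every $t'>0$ when $t'$-closeness is used to obtain $t$-closeness with $t\le1/4$.

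**Categories and Subject Descriptors:** H.2.0 [Database Management]: Security, integrity, and protection

**Additional Key Words and Phrases:** Minimality attack, $m$-confidentiality, $l$-diversity, transparent anonymization

## 1. INTRODUCTION

A data publisher protects a table by grouping individuals according to generalized values of their quasi-identifier (QID). The result is *$m$-diverse* if no sensitive value makes up more than a fraction $1/m$ of any class. The publisher's real goal is *$m$-confidentiality*: no individual should be linked to a sensitive value with probability above $1/m$.

Wong et al. [2009] showed that these two notions differ. An adversary who knows that the algorithm avoids unnecessary loss can discard all tables that would have led to a cheaper output. They then asked whether a somewhat more cautious publisher is safe. Under their *near-to-minimality principle*, the publisher works to a stronger requirement than the intended one. Their example shows that 3-diversity does not deliver 2-confidentiality. Their own solution, MASK, abandons the principle and alters some sensitive values.

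This leaves the main question unanswered. Can a truthful publisher keep an optimality guarantee against an adversary who knows the algorithm? If so, how much stronger must the requirement be?

### 1.1 The Square Law

Consider Table I, and suppose that suppressing Region costs less than suppressing Sex. The publisher wants 2-confidentiality and promises to lose no more than the best 4-diverse table.

**Table I. A Table and Two Generalizations (HIV cases / individuals)**

| (a) raw | | (b) cheaper | | (c) costlier | |
|---|---|---|---|---|---|
| (F, North) | 3 / 3 | (F, \*) | 3 / 5 | (\*, North) | 3 / 15 |
| (F, South) | 0 / 2 | (M, \*) | 0 / 12 | (\*, South) | 0 / 2 |
| (M, North) | 0 / 12 | | | | |

Tables I(a) and I(b) are not 2-diverse, while Table I(c) is 4-diverse. So Table I(c) must be published, whatever the algorithm. The adversary infers that suppressing Region would not have been 4-diverse, and hence that at least two women have HIV. The release shows that neither lives in the South. Some woman in the North therefore has HIV with probability at least $2/3$.

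In general, a sensitive set $I$ can spoil the $m$-diversity of a class of size almost $m|I|$. The promise then reveals that this class holds about $m|I|/l$ sensitive tuples or more. The published counts can confine all of them to $I$.

*Observation 1.* The promise alone can give the adversary confidence about $m/l$. To keep this below $1/m$, we need $l$ to be about $m^2$ or more.

One might expect many overlapping candidates to allow much stronger attacks. Our main result is that, when classes are large, they do not.

### 1.2 Contributions

All results concern the random-worlds adversary of Section 3.

First, we find the exact threshold. For $l\le m^2$, no mechanism is safe on all families of candidates, however large the classes (Theorem 1). For $l>m^2$ and sufficiently large classes, our algorithm DECOY is safe for every family and every loss function (Theorem 5). Its guarantees have no approximation factor and no failure probability. For 2-confidentiality with large classes, the loss budget of 5-diversity always suffices, and those of 3- and 4-diversity do not.

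Second, we determine how large the classes must be. For $N$ candidates the worst-case answer is $\Theta(m^2\delta^{-2}\ln(N/\delta))$, where $\delta=1-m^2/l$ (Theorems 3 and 5). It does not depend on the size of the table or on the number of sensitive values.

Third, a variant of DECOY uses an existing anonymization algorithm as a subroutine. Its class size depends logarithmically on the numbers of possible classes and sensitive values. It therefore applies to Mondrian, where $N$ is exponential.

Fourth, we show two limits of the principle. There are instances of unrestricted local recoding, with visible classes, for which no $l$ suffices (Theorem 2). No $t'$-closeness suffices in general to obtain $t$-closeness with $t\le1/4$ (Theorem 4).

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 give the attacks, and Section 6 gives the algorithm. Section 7 concludes. The remaining proofs are in the Appendix.

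## 2. RELATED WORK

We use the frequency form of $l$-diversity [Machanavajjhala et al. 2006]. With a minimum class size $k$, it is the $(1/l,k)$-anonymity of Wong et al. [2006]. Attacks that exploit the algorithm are due to Wong et al. [2009] and Zhang et al. [2007]. Cohen [2022] used minimality to undo the generalization of QID values.

Several defenses are known. Zhang et al. [2007, 2008] and Liu et al. [2015] scan a sequence of generalizations with safety tests that account for the adversary's knowledge of the scan. Jin et al. [2010] and Xiao et al. [2010a] design algorithms that remain safe when disclosed. Our formula for credibility is the disclosure risk of Xiao et al. [2010a] for a known population. To our knowledge, none of these defenses bounds its loss on every table by that of an optimal diverse table. The approximation algorithm of Xiao et al. [2010b] has such a bound, but does not address knowledge of the algorithm.

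The closest work is that of Cormode et al. [2010]. They show that for certain algorithms, including greedy grouping, the minimality attack raises the adversary's confidence by only a constant factor. Theorem 1 shows that no such statement holds in general for mechanisms that match the optimal loss, where the factor must be at least about $\sqrt l$. Theorem 5 attains this factor.

DECOY uses several known tools: the exponential mechanism [McSherry and Talwar 2007], randomized response [Warner 1965], and random buckets of distinct values [Xiao and Tao 2006; Xiao et al. 2010a]. Choosing a generalization with differential privacy was considered by Li et al. [2012]. Repeating a private trial until it is accepted was studied by Liu and Talwar [2019]. A differentially private choice sometimes errs, however, and discarding its errors creates a new minimality attack. Our main technical contribution is a way to remove that attack.

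## 3. PROBLEM DEFINITION

Let $V$ be a set of $n$ individuals whose QID values are public. Let $\Sigma$ be the finite domain of the sensitive attribute, and let $S\subseteq\Sigma$ be the nonempty set of values to be protected. A *table* is a vector $x\in\Sigma^V$. For $A\subseteq V$, let $f_s(x,A)$ be the fraction of $A$ that has value $s$.

A set $A$ is *$l$-diverse* if $f_s(x,A)\le1/l$ for all $s\in S$. A partition is $l$-diverse if all its classes are. Throughout, $m\ge2$ is an integer and $l\ge1$ is real.

*Definition 1 (Scheme).* A scheme is a public family of $N$ partitions of $V$, called *candidates*, with an acyclic relation $\prec$ on them. The family contains $\{V\}$, and every class of every candidate has at least $k$ members. If $P'\prec P$, we call $P'$ *cheaper* than $P$.

Typically $P'\prec P$ means that $P'$ has strictly smaller information loss. It may also mean that $P'$ is a specialization of $P$, or that $P'$ is one step further along a heuristic search.

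An *input* is a table for which $V$ is $l$-diverse. These are exactly the tables that have an $l$-diverse candidate. A *mechanism* $\mathcal A$ is a randomized map from inputs to *releases*. A release consists of a candidate and the true multiset of values in each of its classes. Class membership is thus visible, as in global recoding and bucketization.

*Definition 2 (Credibility).* For a possible release $O$, the credibility that individual $i$ has value $s$ is

$$\frac{\sum_{x:\,x_i=s}\Pr[\mathcal A(x)=O]}{\sum_x\Pr[\mathcal A(x)=O]}.$$

The mechanism is *$m$-confidential* if this is at most $1/m$ for every possible $O$, every $i$ and every $s\in S$.

This is the posterior of an adversary who knows $\mathcal A$, sees only $O$, and regards all inputs as equally likely. Since $O$ reveals the histogram of $x$, every permutation-invariant prior gives the same posterior. Knowledge of other individuals' values, or of correlations with the QID [Kifer 2009], is outside the model.

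*Definition 3 ($l$-Minimality).* A mechanism is *$l$-minimal* if, whenever it can publish $P$ on input $x$, no candidate cheaper than $P$ is $l$-diverse for $x$.

When $\prec$ comes from a loss function, this says that the loss never exceeds that of the best $l$-diverse candidate. Definition 3 is the near-to-minimality principle of Wong et al. [2009] with one relaxation: the output itself need not be $l$-diverse. We show after Theorem 1 that this relaxation is unavoidable.

*Definition 4 (Problem).* Given a scheme, find a mechanism that is both $l$-minimal and $m$-confidential.

## 4. CREDIBILITY: UNAVOIDABLE ATTACKS

Our attacks apply to all mechanisms, randomized or not. They rest on one fact.

**Lemma 1.** *Let $O$ be a possible release of an $m$-confidential mechanism, let $A\subseteq V$ be nonempty, and let $s\in S$. Some input $z$ that can produce $O$ has $f_s(z,A)\le1/m$. In particular, the published candidate is $m$-diverse.*

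Indeed, the posterior mean of $f_s(z,A)$ is the average credibility over $A$. If $A$ is a published class, then $f_s(z,A)$ is determined by $O$.

### 4.1 Global Recoding

**Theorem 1.** *For every $l\le m^2$ and every $k$, there is a scheme with one sensitive value that has no $l$-minimal, $m$-confidential mechanism. It can be chosen in either of two forms:*

*(a) full-domain generalization of two binary attributes, ordered by weighted information loss;*

*(b) a family of $mk+3$ candidates, ordered by specialization.*

If the output were also required to be $l$-diverse, a variant of (a) would force credibility 1 for every integer $l\ge2$. The proof includes this variant.

### 4.2 Local Recoding

In *unrestricted local recoding*, every partition into classes of size at least $k$ is a candidate. We consider one QID attribute. The loss is the number of individuals whose class contains more than one QID value.

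**Theorem 2.** *Let $l\ge m$ and $k\ge2$ be integers, and consider unrestricted local recoding.*

*(a) On some population, no $l$-minimal mechanism is $m$-confidential.*

*(b) Let $1\le\alpha<m$. On some population, an $m$-confidential mechanism whose loss never exceeds $\alpha$ times the $l$-diverse optimum can exist only if $l\ge m^2/\alpha$.*

Part (b) shows that allowing a constant factor in the loss does not remove the quadratic barrier.

### 4.3 Attack Conditions

Theorem 2(a) is possible because there are very many candidates relative to $k$. The next theorem quantifies this. For $l>m^2$, put

$$\delta=1-m^2/l.$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $m$ and every $l>m^2$, there are schemes with one sensitive value, with arbitrarily large $k$, and with*

$$k\ \ge\ c\,m^2\delta^{-2}\ln(N/\delta),$$

*that have no $l$-minimal, $m$-confidential mechanism.*

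## 5. OTHER MODELS

Near-to-minimality makes sense for any privacy requirement. We examine $t$-closeness [Li et al. 2007] in its simplest case. The values are $+1$ and $-1$, and the inputs are the tables in which each occurs $n/2$ times. A class is *$t$-close* if the frequency of $+1$ in it is within $t$ of $1/2$. The intended guarantee is that every posterior is within $t$ of $1/2$.

**Theorem 4.** *For every $t'>0$ and every $k$, there is a scheme, with $N$ depending only on $t'$, that has the following property. If a mechanism never publishes a candidate when a cheaper one is $t'$-close, then under some release it gives some individual credibility above $3/4$.*

So no $t'>0$ guarantees a target $t\le1/4$, however large the classes. The adversary initially learns only that the cheaper classes are unbalanced, without learning in which direction. But classes that overlap heavily must be unbalanced in the same direction. The adversary propagates the direction from the published class to all the cheaper ones.

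## 6. ALGORITHM

A *basis* of a scheme is a family of sets, each of size at least $k$, such that every class of every candidate is a disjoint union of sets from the family.

**Theorem 5 (Main Theorem).** *There is an absolute constant $C$ with the following property. Let $l>m^2$ and $\delta=1-m^2/l$. A scheme has an $l$-minimal, $m$-confidential mechanism if either*

*(a) $k\ge Cm^2\delta^{-2}\ln(N/\delta)$, or*

*(b) the scheme has a basis of $B$ sets and $k\ge Cm^2\delta^{-6}\ln(2B|S|/\delta)$.*

For instance, let $l=2m^2$ and let there be $d$ QID attributes.

- For full-domain generalization with taxonomies of height $h$ [LeFevre et al. 2005], we have $N\le(h+1)^d$. Classes of size $O(m^2d\log(h+1))$ suffice.
- For partitions into boxes, as in Mondrian [LeFevre et al. 2006], we have $B\le n^{2d}$. Classes of size $O(m^2(d\log n+\log|S|))$ suffice.
- For arbitrary unions of the classes of a fixed $k$-anonymization, we have $B\le n$. Classes of size $O(m^2\log(n|S|))$ suffice.

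The mechanism selects a candidate noisily and rejects the choice if its error is too large. Away from the rejection boundary, noise hides the individual values. Tables on the boundary can still be exposed, but they produce the release with very small probability. We hide them by letting shuffled copies of them, the *decoys*, produce the same release much more often.

A shuffle leaves each sensitive value in place with probability about $1/m$. This is small enough to protect individuals. It is also large enough that a cheaper class with frequency about $1/m$ keeps frequency about $1/m^2>1/l$. Hence the release is still $l$-minimal for the decoy.

From now on, put

$$\gamma=\frac\delta9,\qquad \beta=\frac{\gamma^2}{50},\qquad a=\frac\gamma m,\qquad \theta=\frac{1-3\gamma}m,\qquad M=\frac m\beta .$$

Then $1/l=(1-9\gamma)/m^2$ and $\beta<\gamma/450<1/4050$. Call a candidate $P$ *slack* for $x$ if $f_s(x,G)\le(1-\gamma)/m$ for all $G\in P$ and $s\in S$.

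### 6.1 The Shuffle

Assume $k\ge2m^2/\beta$, and let $P$ be slack for $x$. A *mild weight* is a function $w(x)=\prod_iw_i(x_i)$ with positive factors such that $w_i(s)\le e^{5\beta/2}w_i(s')$ for all $i$ and all $s,s'\in\Sigma$. Given a mild weight, process each class $G\in P$ independently. Write $g=|G|$ and $r=2\lfloor g/(2m)\rfloor$.

1. Sort $G$ by value, breaking ties uniformly at random. Place this list on the cyclic positions $0,\dots,g-1$ with a uniformly random rotation.
2. For $0\le p<r$, form a *bucket* from the positions $p,p+r,\dots,p+(m-1)r$. Each leftover individual is a *cell* by itself.
3. Pair the buckets uniformly at random. Independently for each pair, merge it into one cell with probability $\gamma$. Otherwise its two buckets are two cells.
4. Independently in each cell, rearrange the values, choosing an arrangement $z$ with probability proportional to $\prod_iw_i(z_i)$ over the cell.

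Let $\Gamma(x,z)$ be the probability that the result is $z$. The shuffle preserves the multiset of every class of $P$.

**Lemma 2.** *The shuffle has the following properties.*

*(i) $w(x)\Gamma(x,z)=w(z)\Gamma(z,x)$.*

*(ii) $\Pr[z_i=s]\le(1-6\beta)/m$ for all $i\in V$ and $s\in S$.*

*(iii) For each $s\in S$ and each $A\subseteq V$ with $|A|\ge k$, except with probability $\exp(-\gamma^2k/m^2)$,*

$$m f_s(z,A)\ \ge\ (1-3\gamma)f_s(x,A)-a .$$

### 6.2 Selection with Decoys

A *selector* consists of:

- a finite set $Y$ of messages, with a candidate $P(y)$ for each $y\in Y$;
- two distributions $Q_x$ and $R_x$ with full support on $Y$, for each input $x$;
- an error $\operatorname{err}(x,y)\ge0$;
- a relation "$y$ is *admissible* for $x$".

It must satisfy four conditions.

**(C1)** If $\operatorname{err}(x,y)\le2a$, then $y$ is admissible for $x$. If $y$ is admissible for $x$, then $P(y)$ is slack for $x$ and no cheaper candidate is $l$-diverse for $x$.

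**(C2)** Exchanging two entries of $x$ changes $\operatorname{err}(x,y)$ by at most $1/k$ and $\ln Q_x(y)$ by at most $\gamma/4$. Also $Q_x\{y:\operatorname{err}(x,y)>a\}\le\beta$.

**(C3)** For each $y$, the function $x\mapsto R_x(y)$ is a mild weight. There is $H\ge1$ such that $Q_x(y)\le HR_x(y)$ for all $x,y$, and $k\ge13m^2\gamma^{-2}\ln(H/\beta)$.

Since $13\ln4050>100$, (C3) implies $k\ge2m^2/\beta$. Let $\Gamma_y$ be the shuffle for the candidate $P(y)$ and the weight $x\mapsto R_x(y)$.

**(C4)** If $\operatorname{err}(x,y)\le2a$ and $z\sim\Gamma_y(x,\cdot)$, then $y$ is admissible for $z$ with probability at least $1-\beta$.

Define an acceptance probability and its boundary part by

$$h(x,y)=\mathbf 1[\operatorname{err}(x,y)\le2a]\cdot\exp\!\Big(-\frac{\gamma k}4\max\{0,\operatorname{err}(x,y)-a\}\Big),$$

$$b(x,y)=\mathbf 1[\operatorname{err}(x,y)>2a-1/k]\cdot h(x,y).$$

> **Algorithm 1 – DECOY**
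>
> On input $x$, repeat the following until a message is accepted.
>
> 1. Toss a fair coin.
> 2. On heads, draw $y\sim Q_x$ and accept it with probability $h(x,y)$.
> 3. On tails, draw $y\sim R_x$. If $y$ is admissible for $x$, draw $z\sim\Gamma_y(x,\cdot)$ and accept $y$ with probability $M\,b(z,y)\,Q_z(y)/R_z(y)$.
>
> Publish $P(y)$ with the true multisets of $x$.

In Step 3, the true table $x$ acts as a decoy for a boundary table $z$. The table $z$ is never published.

### 6.3 Analysis

#### 6.3.1 $m$-Confidentiality

**Lemma 3.** *For every selector, DECOY is well defined, takes fewer than three rounds in expectation, and is $l$-minimal and $m$-confidential.*

It remains to construct selectors.

*The list selector.* The messages are the candidates. Let $\varphi_P(x)$ be the maximum of $f_s(x,G)$ over $G\in P$ and $s\in S$. Put

$$\operatorname{err}(x,P)=\max\Big\{0,\ \varphi_P(x)-\theta,\ \max_{P'\prec P}\big(\theta-\varphi_{P'}(x)\big)\Big\}.$$

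Let $Q_x(P)$ be proportional to $\exp(-\gamma k\operatorname{err}(x,P)/8)$, and let $R_x$ be uniform. A candidate is admissible if it is slack and no cheaper candidate is $l$-diverse.

*The basis selector.* A message is an array $y\in\{-1,1\}^{V\times S}$. Under $Q_x=R_x$, its entries are independent and $y_{i,s}$ has mean $\beta\,\mathbf 1[x_i=s]$. Put

$$\hat f_s(A)=\frac1{\beta|A|}\sum_{i\in A}y_{i,s}.$$

A class $A$ is *approved* if $\hat f_s(A)\le\theta$ for all $s\in S$. Choose $P(y)$, using only $y$ and public data, to be $\prec$-minimal among the candidates whose classes are all approved. If there is no such candidate, let $P(y)=\{V\}$.

The error is the maximum of $|\hat f_s(A)-f_s(x,A)|$ over basis sets $A$ and $s\in S$. The message is admissible if $P(y)$ is slack and

$$m f_s(x,A)\ \ge\ (1-3\gamma)\hat f_s(A)-3a\qquad\text{for all basis sets }A\text{ and all }s\in S.\tag{1}$$

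**Lemma 4.** *The list selector satisfies (C1)–(C4) if $k\ge13m^2\gamma^{-2}\ln(N/\beta)$. The basis selector satisfies them if $k\ge2m^2(\beta\gamma)^{-2}\ln(2B|S|/\beta)$.*

Lemmas 3 and 4 give Theorem 5, the case $N=1$ being trivial.

#### 6.3.2 Complexity

We count real arithmetic and biased coin tosses at unit cost. With the list selector, a round takes time polynomial in $n$ and $N$.

With the basis selector, a round makes one call to an algorithm that computes $P(y)$. Like diversity, approval is preserved by disjoint unions. An algorithm such as Incognito or Mondrian can therefore be run with approval in place of its diversity test. The rest of the round takes time $4^m\operatorname{poly}(n,B,|S|)$. Indeed, each cell has at most $2m$ members, so its weighted permutation can be sampled by dynamic programming over subsets.

## 7. CONCLUSION

Against a random-worlds adversary, near-to-minimality can be made safe on all schemes with sufficiently large classes precisely when $l>m^2$. The necessary class size is known up to a constant factor. Our constants are large, and we have not evaluated DECOY empirically. The threshold is a worst case over schemes, and particular schemes may admit a smaller $l$. It would be interesting to characterize all convex privacy requirements for which some strengthening is safe.

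## APPENDIX: PROOFS OF LEMMAS AND THEOREMS

In the first three proofs there is one sensitive and one nonsensitive value, and $z(A)$ denotes the number of sensitive individuals in $A$.

**Proof of Theorem 1.** Let $u=mk+1$. Take disjoint sets $I,J,K$ with

$$|I|=u,\qquad |I\cup J|=mu-1,\qquad |K|=m^2u.$$

Each has at least $k$ members. Let $x$ be sensitive exactly on $I$. In any table with $u$ sensitive individuals, every class containing $K$ is $l$-diverse.

(a) Give $I,J,K$ the QID values $(0,0),(0,1),(1,0)$. Give the first attribute weight $2/3$ and the second weight $1/3$. In increasing order of loss, the candidates are

$$\{I,J,K\},\qquad\{I\cup J,K\},\qquad\{I\cup K,J\},\qquad\{V\}.$$

On $x$, the first two are not $m$-diverse and the third is $l$-diverse. By Lemma 1 and $l$-minimality, the third is published.

Let $z$ be any input that can produce this release. Then $z(J)=0$ and $z(V)=u$. The second candidate is not $l$-diverse for $z$, so

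$$z(I)>\frac{mu-1}{l}\ge\frac{mu-1}{m^2}>k.$$

Hence $z(I)\ge k+1>u/m$ for every such $z$. This contradicts Lemma 1.

(b) Replace $J$ by $u+1$ disjoint sets $J_0,\dots,J_u$, each of the same size as $J$. The candidates are $\{V\}$ and its specializations $\{I\cup J_j,\ V\setminus(I\cup J_j)\}$. On $x$, only $\{V\}$ is $m$-diverse. Any $z$ with the same release has $z(J_j)=0$ for some $j$. Since $I\cup J_j$ is not $l$-diverse for $z$, the same contradiction follows.

For the variant in which outputs must be $l$-diverse, use (a) with $|I\cup J|=lu-1$ and $|K|=lu$. The third candidate is again forced. Now $z(I)>u-1/l$, so $z(I)=u$. □

**Proof of Theorem 2.** Let $I$ consist of $u=2k$ individuals with a common QID value. Let $V=I\cup K$, and let $x$ be sensitive exactly on $I$.

(a) Let $K$ consist of $lu$ individuals with distinct new QID values. By Lemma 1, every class published on $x$ meets $K$, so the loss is $n$. Let $z$ be an input that can produce the same release.

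Suppose that $k$ members of $I$ are nonsensitive in $z$. Make them one class and make everyone else another. This candidate is $l$-diverse and has loss $n-k$, contrary to $l$-minimality. Hence $z(I)>k=u/2$ for every such $z$, which contradicts Lemma 1.

(b) Let $K$ consist of $2lu$ individuals with a second common QID value. On $x$, the published classes that meet $I$ are $m$-diverse. They therefore all meet $K$, and their total size is at least $mu$. So the loss is at least $mu$.

Let $z$ be an input that can produce the same release, and put $j=z(I)$. Add $\max\{0,lj-u\}$ nonsensitive members of $K$ to $I$, and let the rest of $K$ be a second class. This candidate is $l$-diverse and has loss at most $\max\{u,lj\}$. Thus $mu\le\alpha\max\{u,lj\}$. Since $\alpha<m$, we get $j/u\ge m/(\alpha l)$. Lemma 1 gives $m/(\alpha l)\le1/m$. □

**Proof of Theorem 3.** Let $U$ consist of $u$ blocks of size $\lfloor m/2\rfloor$, where $u\ge\max\{6,\delta^{-3}\}$. Put $\rho=\lfloor m/2\rfloor/m$, so that $1/3\le\rho\le1/2$. A *pattern* is a vector of nonnegative integers $(c_1,\dots,c_u)$ with sum at most $\rho u=|U|/m$. There are at most $\binom{2u}{u}\le4^u$ patterns. For a union of blocks $I$, let $c(I)$ be the sum of the corresponding entries.

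*Step 1.* We construct a family $\mathcal F$ of sets, each a union of at least $u/4$ blocks, such that $\ln((|\mathcal F|+2)/\delta)=O(\delta^2u)$ and every pattern satisfies

$$c(I)\le\frac{m|I|-1}{l}\qquad\text{for some }I\in\mathcal F.\tag{2}$$

*Case 1: $\delta>1/60$.* Take all unions of at least $u/4$ blocks. A pattern vanishes on at least half of the blocks, so (2) holds.

*Case 2: $\delta\le1/60$.* Put $v=\lfloor(12\delta)^{-2}\rfloor\ge25$, and take $u=qv$ for an integer $q$. Then $q\le288\delta^2u$. Divide the blocks into $q$ batches of $v$ blocks. Draw independent uniform signs $\xi_j$, and let $I$ be the union of the blocks with $\xi_j=1$.

Fix a pattern and put $d_j=c_j-\rho$. Then $|d_j|\ge1/3$ and $\sum_jd_j\le0$. The sum $X=\sum\xi_jd_j$ over one batch satisfies $\mathbb EX^2\ge v/9$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality and symmetry,

$$\Pr[X\le-\sqrt v/6]\ge3/32>1/11.$$

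With probability at least $11^{-q}$, this event occurs in every batch. In that case

$$c(I)-\frac{|I|}m=\frac12\sum_j(1+\xi_j)d_j\le-\frac{u}{12\sqrt v}\le-\delta u.$$

This implies the inequality in (2), because its right side equals $|I|/m-\delta|I|/m-1/l$, and both subtracted terms are at most $\delta u/2$.

By Hoeffding's inequality, $I$ has fewer than $u/4$ blocks with probability at most $e^{-u/8}\le22^{-q}$. Thus $I$ is large enough and serves the pattern with probability at least $11^{-q}/2$. Draw $4u\cdot11^q$ sets independently and keep those that are large enough. A given pattern is missed with probability at most $e^{-2u}<4^{-u}$, so some outcome serves all patterns. The bound on $|\mathcal F|$ follows, since $u\ge\delta^{-3}$ implies $\ln(u/\delta)=O(\delta^2u)$.

*Step 2.* Let $V=U\cup J\cup K$, a disjoint union with $|J|=m|U|$ and $|K|=\lceil l\rceil|U|$. For each $I\in\mathcal F$, choose $J_I\subseteq J$ with $|I\cup J_I|=m|I|-1$. The candidates are:

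- $\{I\cup J_I,\ V\setminus(I\cup J_I)\}$ for $I\in\mathcal F$, with loss 0;
- $\{J,\ V\setminus J\}$, with loss 1;
- $\{V\}$, with loss 2.

All classes have size at least $m^2u/12-1\ge m^2u/24$. With Step 1, this gives the stated relation between $k$ and $N$, and $u$ can be arbitrarily large.

Let $x$ be sensitive exactly on $U$. The candidates of loss 0 are not $m$-diverse, and the one of loss 1 is $l$-diverse. So the latter is published. By Lemma 1, some $z$ that can produce this release has $z(U)\le|U|/m$. Its block counts form a pattern, and $z(J)=0$. By (2), some $I\cup J_I$ is $l$-diverse for $z$. Its complement contains $K$ and is also $l$-diverse. This contradicts $l$-minimality. □

**Proof of Theorem 4.** Fix an odd integer $w\ge1/t'$, and take $2w$ blocks of size $k$. Let $x$ equal $+1$ on a set $X$ of $w$ blocks and $-1$ on the others. For an input $z$ and a set $A$ of blocks, let $\sigma_z(A)$ be the sum, over the blocks of $A$, of the mean of $z$ on the block. Then $\sigma_z(A^c)=-\sigma_z(A)$. Exchanging one block of $A$ for another changes $\sigma_z(A)$ by at most 2.

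For each set $A$ of $w$ blocks with $\sigma_x(A)>0$, include the candidate $\{A,A^c\}$ with loss $|A\setminus X|=(w-\sigma_x(A))/2$. Give $\{V\}$ loss $w$. The candidate $\{A,A^c\}$ is $t'$-close for $z$ exactly when $|\sigma_z(A)|\le2t'w$. Note that $2t'w\ge2$.

Candidates with $\sigma_x(A)=1$ are $t'$-close for $x$. So on $x$ the mechanism publishes some $\{G,G^c\}$ with $c=\sigma_x(G)\ge1$. If $c=w$, then $G=X$ and the release discloses every value. Assume therefore that $c\le w-2$.

Let $z$ be any input that can produce the same release, so that $\sigma_z(G)=c$. Let $\mathcal U$ be the family of sets $A$ of $w$ blocks with $\sigma_x(A)>c$. These give cheaper candidates, so $|\sigma_z(A)|>2$ for all $A\in\mathcal U$.

Every member of $\mathcal U$ is joined to $X$ within $\mathcal U$ by exchanges that increase $\sigma_x$. Hence $\sigma_z$ has constant sign on $\mathcal U$. One exchange turns $G$ into a member of $\mathcal U$ with $\sigma_z\ge c-2>-2$. Therefore $\sigma_z>2$ throughout $\mathcal U$.

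In $x$, the set $G$ has $(w+c)/2\ge c+1$ positive blocks, and $G^c$ has as many negative blocks. Choose a set $I$ of $c+1$ positive blocks of $G$ and a set $J$ of $c+1$ negative blocks of $G^c$. The set $A=(G^c\setminus J)\cup I$ has $\sigma_x(A)=c+2$, so it lies in $\mathcal U$. Thus

$$\sigma_z(I)-\sigma_z(J)=\sigma_z(A)+c>c+2.$$

It follows that the mean of $x_iz_i$ over the $2(c+1)$ blocks of $I\cup J$ exceeds $1/2$. So every such $z$ agrees with $x$ on more than $3/4$ of these individuals. The sets $I$ and $J$ do not depend on $z$, and averaging over the posterior proves the theorem. □

**Proof of Lemma 2.** Consider a class of size $g$. We have $r>g/m-2$ and $\gamma g/(2m)\ge2$. So each value in $S$ occurs at most

$$(1-\gamma)g/m\le(1-\gamma/2)r$$

times. Its occurrences form a cyclic interval, and two positions of a bucket have cyclic distance at least $r$. Hence a bucket contains each value of $S$ at most once. Fewer than $2m$ individuals are left over.

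(i) Let $\Pi$ be the partition of $V$ into cells. Let $[x]_\Pi$ be the set of tables obtained from $x$ by rearranging values within cells. Steps 1–3 commute, in distribution, with permutations of the individuals that preserve every class. A permutation within cells fixes $\Pi$. Hence $\Pr[\Pi\mid x]=\Pr[\Pi\mid z]$ whenever $z\in[x]_\Pi$. Therefore

$$w(x)\Gamma(x,z)=\sum_{\Pi:\ z\in[x]_\Pi}\Pr[\Pi\mid x]\ \frac{w(x)w(z)}{\sum_{x'\in[x]_\Pi}w(x')}$$

is symmetric in $x$ and $z$.

For (ii) and (iii), note that exchanging two entries changes $w$ by a factor of at most $e^{5\beta}$. So $\Pr[z_i=s\mid\Pi]\le e^{5\beta}\Pr[z_j=s\mid\Pi]$ for any $i,j$ in the same cell $D$. Averaging over $D$ gives

$$e^{-5\beta}f_s(x,D)\le\Pr[z_i=s\mid\Pi]\le e^{5\beta}f_s(x,D).\tag{3}$$

(ii) The rotation makes the position of $i$ uniform. So $i$ is left over with probability at most $2m/k\le\beta/m$. Otherwise, condition on the buckets and let $D$ be the cell of $i$.

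If the bucket of $i$ does not contain $s$, then $\mathbb Ef_s(x,D)\le\gamma/(2m)$. If it does, then its partner contains $s$ with probability at most $1-\gamma/2$, and

$$\mathbb Ef_s(x,D)\le\frac{1-\gamma}m+\gamma\,\frac{2-\gamma/2}{2m}=\frac{1-\gamma^2/4}m.$$

The second bound covers both cases. By (3) and $\gamma^2/4=12.5\beta$,

$$m\Pr[z_i=s]\le e^{-7.5\beta}+\beta\le1-6\beta.$$

(iii) Condition on the buckets and their pairing. Let $Z$ count the individuals $i\in A$ with $x_i=z_i=s$. It is a sum of independent variables $Z_p\in[0,2]$, one for each pair of buckets and one for each leftover individual.

By (3), an individual with value $s$ keeps it with probability at least $(1-\gamma)e^{-5\beta}/m\ge(1-2\gamma)/m$. Hence $\mathbb EZ\ge(1-2\gamma)f_s(x,A)|A|/m$.

For $0\le t\le2$, we have $e^{-\gamma t}\le1-\gamma(1-\gamma)t$. Thus $\mathbb Ee^{-\gamma Z}\le\exp(-\gamma(1-\gamma)\mathbb EZ)$, and Markov's inequality gives

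$$\Pr\big[Z\le(1-\gamma)\mathbb EZ-\gamma|A|/m^2\big]\le\exp(-\gamma^2|A|/m^2).$$

The claim follows from $f_s(z,A)\ge Z/|A|$. □

**Proof of Lemma 3.** Put $L=\ln(H/\beta)>1$. By (C3), $\gamma^2k/(4m)\ge3mL\ge m+2L$. Hence

$$b(z,y)\le\exp\Big(\frac\gamma4-\frac{\gamma^2k}{4m}\Big)\le e^{1-m}(\beta/H)^2.$$

The acceptance probability in Step 3 is thus at most $MH\,b(z,y)\le\beta\,me^{1-m}\le\beta$. So the algorithm is well defined.

Let $W(x,y)$ be twice the probability that a given round accepts $y$, and let $Z(x)=\sum_yW(x,y)$. By (C2), Step 2 contributes between $1-\beta$ and $1$ to $Z(x)$. Step 3 contributes at most $\beta$. So

$$1-\beta\le Z(x)\le1+\beta.\tag{4}$$

The expected number of rounds is $2/Z(x)<3$, and the final message is $y$ with probability $W(x,y)/Z(x)$. Only admissible messages are accepted, so (C1) gives $l$-minimality.

We prove confidentiality for an adversary who is also told $y$. Averaging over $y$ then gives Definition 2. Fix a message $y$ and a release that can occur with it. Let $\Omega$ be the set of tables that have the released multisets on the classes of $P(y)$. All of them are inputs, and $P(y)$ is slack for all of them. In particular, $\Gamma_y$ is a Markov kernel on $\Omega$.

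On $\Omega$, write the measure $\nu(x)=W(x,y)$ as $\nu_1+\nu_2+\nu_3$. The interior and boundary parts of Step 2 are

$$\nu_1(x)=Q_x(y)\big(h(x,y)-b(x,y)\big),\qquad\nu_2(x)=Q_x(y)\,b(x,y).$$

The part $\nu_3$ comes from Step 3. By Lemma 2(i),

$$\begin{aligned}\nu_3(x)&=\mathbf 1[y\text{ admissible for }x]\ M\sum_zR_x(y)\,\Gamma_y(x,z)\,\frac{\nu_2(z)}{R_z(y)}\\&=\mathbf 1[y\text{ admissible for }x]\ M\sum_z\nu_2(z)\,\Gamma_y(z,x).\end{aligned}\tag{5}$$

Fix $s\in S$ and an individual $i$ in a class $G$ of $P(y)$. For $j\in G$, let $E_j=\{x\in\Omega:x_j=s\}$.

*Interior tables.* Exchanging the entries $i$ and $j$ is a bijection from $E_i$ to $E_j$. If $\nu_1(x)>0$, then $\operatorname{err}(x,y)\le2a-1/k$, so the exchanged table has error at most $2a$. By (C2), each of $Q_x(y)$ and $h(x,y)$ changes by a factor of at most $e^{\gamma/4}$. Therefore $\nu_1(E_i)\le e^{\gamma/2}(\nu_1+\nu_2)(E_j)$. Averaging over $j\in G$ and using slackness, we get

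$$\nu_1(E_i)\le e^{\gamma/2}\,\frac{1-\gamma}m\,(\nu_1+\nu_2)(\Omega)\le\frac{1-5\beta}m\,(\nu_1+\nu_2)(\Omega).\tag{6}$$

*Boundary tables and decoys.* By (5), Lemma 2(ii) and $M=m/\beta$,

$$\nu_2(E_i)+\nu_3(E_i)\le\nu_2(\Omega)+\frac{1-6\beta}m\,M\nu_2(\Omega)=\frac{1-5\beta}m\,M\nu_2(\Omega).\tag{7}$$

Every table in the support of $\nu_2$ has error at most $2a$. So (5) and (C4) give $\nu_3(\Omega)\ge(1-\beta)M\nu_2(\Omega)$. Adding (6) and (7), we obtain

$$\nu(E_i)\le\frac{1-5\beta}{(1-\beta)m}\,\nu(\Omega).$$

The posterior on $\Omega$ is proportional to $\nu(x)/Z(x)$. By (4), the posterior probability of $E_i$ is at most

$$\frac{(1+\beta)(1-5\beta)}{(1-\beta)^2}\cdot\frac1m\ \le\ \frac1m.\qquad\square$$

**Proof of Lemma 4.** *The list selector.* Condition (C3) holds with $H=N$, since constant weights are mild.

For (C1), let $\operatorname{err}(x,P)\le2a$. Then $\varphi_P(x)\le\theta+2a=(1-\gamma)/m$. Every $P'\prec P$ has $\varphi_{P'}(x)\ge(1-5\gamma)/m>1/l$. So $P$ is admissible. The second half of (C1) is the definition of admissibility.

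For (C2), an exchange changes every class frequency by at most $1/k$, and so changes the error by at most $1/k$. The numerator and denominator of $Q_x(P)$ each change by a factor of at most $e^{\gamma/8}$. Since $\varphi_{\{V\}}(x)\le1/l\le\theta$, some candidate has $\varphi_P(x)\le\theta$. A $\prec$-minimal such candidate has error zero. Hence

$$Q_x\{P:\operatorname{err}(x,P)>a\}\le N\exp\big(-\gamma^2k/(8m)\big)\le\beta.$$

For (C4), let $\operatorname{err}(x,P)\le2a$. For each $P'\prec P$, fix a class $A\in P'$ and a value $s\in S$ with $f_s(x,A)\ge(1-5\gamma)/m$. Apply Lemma 2(iii) to these pairs. Except with total probability $N\exp(-\gamma^2k/m^2)\le\beta$, all of them satisfy

$$f_s(z,A)\ge\frac{(1-3\gamma)(1-5\gamma)-\gamma}{m^2}>\frac{1-9\gamma}{m^2}=\frac1l.$$

The shuffle preserves slackness, so $P$ is then admissible for $z$.

*The basis selector.* We have $Q_x(y)=\prod_iw_i(x_i)$, where $w_i(s)=2^{-|S|}(1+\beta y_{i,s})$ for $s\in S$, and $w_i(s)=2^{-|S|}$ otherwise. This weight is mild because $(1+\beta)/(1-\beta)\le e^{5\beta/2}$. So (C3) holds with $H=1$.

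For (C2), an exchange changes $\ln Q_x(y)$ by at most $5\beta\le\gamma/4$, and changes the error by at most $1/k$. Since $\hat f_s(A)$ has mean $f_s(x,A)$, Hoeffding's inequality gives

$$Q_x\{y:\operatorname{err}(x,y)>a\}\le2B|S|\exp(-\beta^2a^2k/2)\le\beta.$$

For (C1), note that both (1) and the bound $|\hat f_s(A)-f_s(x,A)|\le\operatorname{err}(x,y)$ pass to disjoint unions by averaging. They therefore extend from basis sets to all classes. If (1) holds and a class $A$ is not approved, then for some $s\in S$,

$$f_s(x,A)>\frac{(1-3\gamma)^2-3\gamma}{m^2}>\frac1l.\tag{8}$$

Every candidate cheaper than $P(y)$ has an unapproved class. This proves the second half of (C1).

Now let $\operatorname{err}(x,y)\le2a$. The right side of (1) is at most $f_s(x,A)$, so (1) holds. Since $V$ is $l$-diverse, (8) shows that $V$ is approved. Hence all classes of $P(y)$ are approved, and their true frequencies are at most $\theta+2a=(1-\gamma)/m$. So $y$ is admissible.

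For (C4), let $\operatorname{err}(x,y)\le2a$, and apply Lemma 2(iii) to every basis set and every $s\in S$. Except with total probability $B|S|\exp(-\gamma^2k/m^2)\le\beta$, all these pairs satisfy

$$mf_s(z,A)\ge(1-3\gamma)\big(\hat f_s(A)-2a\big)-a\ge(1-3\gamma)\hat f_s(A)-3a.$$

This is (1) for $z$. The shuffle preserves slackness, so $y$ is then admissible for $z$. □
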